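# Pitman closeness in focused model selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare estimators by their probability of being closer to the target, in the nondegenerate Gaussian limit experiment of focused model selection with known covariances. With two or more focus parameters, every estimator at bounded distance from the full model estimator is beaten by one competitor at all parameter values. An estimator of a multivariate normal mean whose values are not confined to a line is Pitman admissible if and only if it is a ridge estimator. For a single focus whose derivative in the protected parameters is nonzero, unbeatable estimators at bounded distance do exist, but none of them is a selection rule. The main tool is a new characterization of the normal distribution.

Keywords and Phrases: focused information criterion, quantile regression, Pitman closeness, admissibility, halfspace symmetry

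AMS Subject Classification: 62C15, 62E10, 62J02

## 1 Introduction

The focused information criterion (FIC) of Claeskens and Hjort (2003) chooses a model for the estimation of one given quantity. Behl, Claeskens and Dette (2012) developed it for nonlinear quantile regression, with the minimum effective dose (MED) and the area under the curve (AUC) in mind. They assess it by counting how often its estimate is closer to the target than those obtained from AIC and BIC. The FIC wins when the data come from a Hill model, and it loses to the BIC when they come from the Michaelis–Menten model. Such counts estimate the closeness measure of Pitman (1937). They raise the question of which procedures can be defeated *whatever* the true model is.

For the mean squared error of a normal mean, the corresponding theory is due to Brown (1971). Less is known for Pitman closeness [see Keating et al. (1993) for a survey, Robert et al. (1993) for a critique and Rukhin (1996) for a decision theoretic treatment]. Efron (1975) found an estimator that beats a single normal observation for every value of the mean. Sen et al. (1989) showed that estimators of James–Stein type beat the observed vector in dimension two or more. In the other direction, the posterior median of a real parameter is optimal for posterior closeness [see Ghosh and Sen (1991), and Bose (1991) for vector parameters]. These results give particular dominations and sufficient conditions. To our knowledge the admissible estimators of a normal mean vector have not been determined, and the question has not been treated for focused selection.

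The purpose of this paper is to answer it in the limit experiment of Section 2. Call an estimator *stable* if it stays at bounded distance from the full model estimator, as the FIC estimator does. The answer depends on the number of focus parameters.

- With two or more foci, every stable estimator is beaten at all parameter values (Theorem 4.4).
- For a normal mean vector, an estimator whose values are not confined to a line is either a ridge estimator and unbeatable, or it is beaten at all parameter values (Theorem 4.1 and Corollary 4.2).
- With one focus whose derivative in the protected parameters is nonzero, stable unbeatable estimators exist. Among stable estimators based on the canonical scalar statistic, they are exactly the posterior medians whose marginal density has lower limit zero in both tails (Theorem 4.3). All stable selection rules are beaten, and no selection rule beats the full model (Theorem 4.4).

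The first two statements rest on Theorem 3.2. It says that a natural exponential family on $\mathbb R^r$ with parameter space $\mathbb R^r$, all of whose members have a point that is a median in every direction, is normal or lives on a line. Barnes et al. (2024) characterized the normal prior by *linearity* of the posterior median. Here the mere *existence* of a multivariate median suffices.

Section 2 introduces the terminology. Section 3 contains the two general theorems, and Section 4 derives the classification. Section 5 returns to quantile regression and Section 6 discusses the scope of the results. Technical steps are proved in Section 7.

## 2 Preliminaries

Let $Y_1,\dots,Y_n$ be independent with $\tau$-quantiles $g(x_i;\beta)$, $\beta\in\mathbb R^q$. The first $p$ parameters are protected, that is, included in every model. The other $k=q-p$ equal $\gamma_0+\delta/\sqrt n$, where $\gamma_0$ gives the narrow model. The focus $\mu(\beta)\in\mathbb R^r$ is continuously differentiable. Put
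$$E_n=\sqrt n(\hat\mu_{full}-\mu_{true}),\qquad D_n=\sqrt n(\hat\gamma_{full}-\gamma_0).$$
By Theorem 3.2 of Behl et al. (2012) and the linear representation in its proof, the estimators $\hat\mu_S$ in the sub-models $S$ satisfy
$$(E_n,D_n)\xrightarrow{D}(E,D),\qquad \sqrt n(\hat\mu_S-\hat\mu_{full})=-B_SD_n+o_P(1).\tag{2.1}$$
Here the $B_S$ are fixed matrices, and $(E,D)$ is normal with mean $(0,\delta)$ and covariance not depending on $\delta$. We use quantile regression only through (2.1), which also holds in likelihood models [see Hjort and Claeskens (2003)].

**Example 2.1** In the Hill model $g(x;\beta)=\beta_4+\beta_1x^{\beta_3}/(\beta_2^{\beta_3}+x^{\beta_3})$, the choice $(\beta_3,\beta_4)=(1,0)$ gives the Michaelis–Menten model, so that $p=k=2$. A study of the MED has $r=1$. A joint study of MED and AUC has $r=2$.

After a linear change of $D$ and $\delta$, and a regression of $E$ on $D$, we have
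$$D\sim\mathcal N(\delta,I_k),\qquad E=\xi+\omega(D-\delta),\qquad \xi\sim\mathcal N(0,\Sigma)\text{ independent of }D.$$
The matrices $\omega$ and $\Sigma$ are regarded as known, and $\delta$ ranges over $\mathbb R^k$. Throughout we make the following nondegeneracy assumption.

(A) $\omega\ne0$, and $\mathrm{Cov}(E)=\Sigma+\omega\omega^t$ is positive definite.

The rank of $\Sigma$ is the rank of the derivative of $\mu$ in the protected parameters. The classical normal mean problem is the case $\omega=I$, $\Sigma=0$.

A *rule* is a Borel map $t:\mathbb R^k\to\mathbb R^r$. It represents the estimator $\hat\mu_{full}+n^{-1/2}\{t(D_n)-\omega D_n\}$, and its error in the limit experiment is $\xi+t(D)-\omega\delta$. The full model is the rule $\omega d$. A *selection rule* has the form $t(d)=(\omega-B_{S(d)})d$. A rule is *stable* if $\sup_d|t(d)-\omega d|<\infty$.

Errors are measured in the Euclidean norm. Other positive definite quadratic losses are covered by transforming $\mu$. The probability that $t'=t+\Delta$ is closer than $t$, minus the probability of the reverse, is
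$$G_\delta(t',t)=\mathbb E_\delta\,\mathrm{sgn}\big\langle\Delta(D),\ \omega\delta-\xi-t(D)-\Delta(D)/2\big\rangle.\tag{2.2}$$

**Definition 2.2** A rule $t$ is *beaten* if some rule $t'$ satisfies $G_\delta(t',t)>0$ for all $\delta$. It is *unbeatable* if for every $t'$ that is not almost everywhere equal to $t$ there is a $\delta$ with $G_\delta(t',t)<0$.

Beaten rules are Pitman inadmissible, and unbeatable rules are Pitman admissible.

A point $c$ is a *centre* of a probability measure $\nu$ on $\mathbb R^r$ if $\nu\{z:\langle u,z-c\rangle>0\}\le1/2$ for all $u$. This is the halfspace symmetry of Zuo and Serfling (2000), and the condition for a majority winner in spatial voting [see Davis et al. (1972)]. For $r=1$ a centre is a median. Limits of centres are centres of weak limits, and a centre satisfies
$$\int e^{\langle v,z\rangle}\nu(dz)\ge\tfrac12e^{\langle v,c\rangle}.\tag{2.3}$$
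We write $\nu_v$ for the *tilt* of $\nu$, the probability measure proportional to $e^{\langle v,z\rangle}\nu(dz)$.

Let $l$ be the rank of $\omega$. Choose orthogonal coordinates $d=(x,y)$ and $\delta=(\theta,\eta)$ with $x,\theta\in\mathbb R^l$ and $y,\eta\in\ker\omega$, and write $\omega d=\omega x$. Let $\varphi$ be the standard normal density in any dimension and $\Phi$ the standard normal distribution function. A *prior* is a nonzero, possibly infinite measure $\pi$ on $\mathbb R^l$ with
$$m(x)=\int\varphi(x-\theta)\pi(d\theta)<\infty\quad\text{for all }x.$$
Let $\pi^x$ be the posterior, and let $\nu^x$ be the law of $\omega\theta-\xi$ for $\theta\sim\pi^x$ independent of $\xi$. A function $t(x)$ is *Bayes* for $\pi$ if $t(x)$ is a centre of $\nu^x$ for almost all $x$. Since $\pi^x$ is the tilt of $\pi^0$ by $x$,
$$(\nu^0)_v\ \text{ is the translate of }\ \nu^{\omega^tv}\ \text{ by }\ \Sigma v.\tag{2.4}$$

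## 3 Posterior centres

### 3.1 A rule is Bayes or it is beaten

The first result follows the route of classical complete class theorems [see Stein (1955) and Brown (1971)]. The payoff (2.2) is discontinuous and is not a difference of risks, so a separate proof is needed.

**Theorem 3.1** *If $t$ is not beaten, there is an open half-space $\mathcal H\subset\ker\omega$ such that, for almost all $y\in\mathcal H$, the function $t(\cdot,y)$ is Bayes for some prior. If $\omega$ is injective, $t$ itself is Bayes.*

**Proof.** Enumerate $\mathbb Q^r$ as $\Delta_0=0,\Delta_1,\dots$. A *random move* $p$ replaces $t(d)$ by $t(d)+\Delta_i$ with probability $p_i(d)$. Let $G_\delta(p)$ be its expected payoff, and put $w_R(\delta)=P_\delta(|D|\le R)$. We show in the Appendix that
$$\begin{gathered}t\text{ is beaten if for every }R\in\mathbb N\text{ there are a random move }p^R\\ \text{and }c_R>0\text{ with }G_\delta(p^R)\ge c_Rw_R(\delta)\text{ for all }\delta.\end{gathered}\tag{3.1}$$

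Fix an $R$ for which this condition fails. The random moves using only $\Delta_0,\dots,\Delta_j$ form a convex weak\* compact set, on which each $G_\delta$ is affine and continuous. The inequalities $G_\delta(p)\ge w_R(\delta)/j$ have no common solution in this set, so finitely many of them have none. Separation in finite dimensions gives a finitely supported measure $\pi_j$ on $\mathbb R^k$, with marginal density $m_j$, such that
$$\int_{|d|\le R}m_j=1,\qquad\int m_jb_j<1/j,\tag{3.2}$$
where
$$b_j(d)=\max_{i\le j}\int\mathrm{sgn}\langle\Delta_i,z-t(d)-\Delta_i/2\rangle\,\nu_j^d(dz)\ge0$$
and $\nu_j^d$ is the posterior law of $\omega\delta-\xi$. Along a subsequence, $m_jb_j\to0$ almost everywhere.

By (3.2), $m_j(d_j)$ is bounded away from zero for some points $|d_j|\le R$. The convex function $m_j(d)e^{|d|^2/2}$ is at least its value at $d_j$ on a half-space through $d_j$. Along a further subsequence these half-spaces converge, and then $\liminf m_j>0$ on an open half-space $\mathcal H_0\subset\mathbb R^k$.

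If $b_j(d)\to0$, then
$$\limsup_j\nu_j^d\{z:\langle\Delta,z-t(d)\rangle>|\Delta|^2/2\}\le\tfrac12\qquad(\Delta\in\mathbb Q^r).\tag{3.3}$$
Taking $\Delta=-v$ bounds the Laplace transform of $\nu_j^d$ at $v$ from below, as in (2.3). Up to a factor not depending on $j$, this transform is $m_j(d+\omega^tv)/m_j(d)$. Hence
$$b_j(d)\to0\quad\Longrightarrow\quad\liminf_j\frac{m_j(d+\omega^tv)}{m_j(d)}>0\qquad(v\in\mathbb Q^r).\tag{3.4}$$

The projection of $\mathcal H_0$ on $\ker\omega$ contains an open half-space $\mathcal H$ (if $\omega$ is injective, omit $y$ in what follows). By Fubini's theorem, almost every $y\in\mathcal H$ has two properties. First, $m_jb_j\to0$ at $(x,y)$ for almost all $x$. Second, there is a point $d_0=(x_0,y)\in\mathcal H_0$ such that $m_jb_j\to0$ at all points $d_0+\omega^tv$, $v\in\mathbb Q^r$.

Then $b_j(d_0)\to0$, and (3.4) gives $b_j(d_0+\omega^tv)\to0$. Applying (3.4) at $d_0+\omega^tv$ with $-v$ shows that $m_j(d_0+\omega^tv)/m_j(d_0)$ is bounded in $j$. So the posterior laws $\rho_j$ of $\theta$ at $d_0$ have Laplace transforms that are bounded at a dense set of points of $\mathbb R^l$, and hence locally uniformly bounded by convexity. Along a subsequence depending on $y$, the $\rho_j$ and their Laplace transforms converge to a law $\rho$ and its transform.

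Put $\pi(d\theta)=\rho(d\theta)/\varphi(x_0-\theta)$. For every $x$ we get $\nu_j^{(x,y)}\to\nu^x$ weakly, and $m_j(x,y)/m_j(d_0)$ has a positive limit. Therefore $b_j(x,y)\to0$ for almost all $x$. By the portmanteau theorem, the bound (3.3) holds for $\nu^x$. Let $\Delta\to0$ with $\Delta/|\Delta|\to u$. Fatou's lemma shows that $t(x,y)$ is a centre of $\nu^x$. □

### 3.2 A characterization of the normal distribution

On the line every posterior has a centre. In higher dimensions this requirement is very restrictive.

**Theorem 3.2** *Let $\nu$ be a probability measure on $\mathbb R^r$ that is not concentrated on a line and whose Laplace transform $\Lambda$ is finite everywhere. If $\nu_v$ has a centre for a dense set of $v\in\mathbb R^r$, then $\nu$ is a (possibly singular) normal distribution.*

**Proof.** Every nondegenerate projection $\langle u,z\rangle$ is a coordinate of a planar projection that is not concentrated on a line. This planar projection inherits the hypotheses. So we may assume $r=2$.

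*Step 1: the centre is a gradient.* We show in the Appendix that every $\nu_v$ has a unique centre $c(v)$, and that
$$c\text{ is locally Lipschitz},\qquad\langle c(v)-c(v'),v-v'\rangle\ge0.\tag{3.5}$$
Suppose that $c$ has an invertible derivative $A$ at $v$. Put $a=c(v)$ and $h(u)=\int|\langle u,z-a\rangle|\,\nu_v(dz)$, which is positive for $u\neq0$. We also show in the Appendix that $h$ is continuously differentiable away from $0$, that the distribution function of $\langle u,z-a\rangle$ under $\nu_v$ has a finite derivative $f_u$ at $0$, and that
$$\nabla h(u)=2f_uA^tu.\tag{3.6}$$

Since $\langle u,\nabla h(u)\rangle=h(u)$, it follows that $u^tAu>0$ and $\nabla\log h(u)=A^tu/(u^tAu)$. Write $A^t=A_0+\alpha J$, where $A_0$ is symmetric and $J$ is the rotation by a right angle. Then $\alpha Ju/(u^tAu)$ is the gradient of $\log h(u)-\frac12\log(u^tAu)$. Its integral around the unit circle vanishes, so $\alpha=0$. Thus $A$ is symmetric and
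$$f_u=\frac{h(u)}{2u^tAu}=\frac{C(v)}{\sqrt{u^tAu}},\tag{3.7}$$
where $C(v)>0$ does not depend on $u$.

A singular derivative of $c$ has the form $b_1b_2^t$. By (3.5), $\langle b_1,w\rangle\langle b_2,w\rangle\ge0$ for all $w$, so it is symmetric as well. Hence $c=\nabla\Gamma$ for a convex function $\Gamma$. Let $\Psi$ be its convex conjugate and $\Omega$ the interior of $\{\Psi<\infty\}$.

If $\nu\{\langle u,z\rangle>s\}>0$, then $\langle u,c(\alpha u)\rangle>s$ for large $\alpha$. So every closed half-plane containing the range of $c$ contains the support of $\nu$. Consequently $\Omega$ contains the interior of the convex hull of the support, and is not empty.

For $a\in\Omega$ the sets $\partial\Psi(a)=\{v:c(v)=a\}$ are nonempty, convex and locally uniformly bounded. Call $a\in\Omega$ *good* if $c$ has an invertible derivative $A$ at some $v\in\partial\Psi(a)$. By Rademacher's theorem and the area formula, almost every $a\in\Omega$ is good. At a good point $v$ is isolated in $\partial\Psi(a)$, hence unique, and $\partial\Psi$ is differentiable at $a$ with derivative $H(a)=A^{-1}$.

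*Step 2: restriction to lines.* Fix orthonormal vectors $e,u$ and write $z=se+\zeta u$. For a line $L=\{\zeta=\zeta_0\}$, let $\nu_L$ be the conditional law of $s$ given $\zeta=\zeta_0$, multiplied by the density at $\zeta_0$ of the absolutely continuous part of the law of $\zeta$. We show in the Appendix that the following holds for almost all $L$. The measure $\nu_L$ has a finite Laplace transform $\Lambda_L$, and it is carried by the support of $\nu$. For $a\in L\cap\Omega$, $v\in\partial\Psi(a)$ and $s_a=\langle e,a\rangle$,
$$\int(s-s_a)e^{\langle e,v\rangle s}\nu_L(ds)=0,\tag{3.8}$$
$$f_u=\frac{e^{\langle v,a\rangle}}{\Lambda(v)}\int e^{\langle e,v\rangle(s-s_a)}\nu_L(ds)\qquad\text{if }a\text{ is good}.\tag{3.9}$$
Call such a line *regular* if it meets $\Omega$ and almost all points of $L\cap\Omega$ are good. For each direction $e$, almost every line meeting $\Omega$ is regular.

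On a regular line $\nu_L\ne0$, by (3.7) and (3.9). With $M=\Lambda_L'/\Lambda_L$, equation (3.8) reads $M(\langle e,v\rangle)=s_a$. So $M$ is not constant, and $M'>0$. It follows that $\Psi$ is smooth along $L\cap\Omega$ with derivative $M^{-1}$. The convex conjugate of $\log\Lambda_L$ has the same derivative, and so it equals $\Psi+c_L$ there for a constant $c_L$. Thus (3.9) becomes
$$f_u=\Lambda(v)^{-1}e^{\langle v,a\rangle-\Psi(a)-c_L}.\tag{3.10}$$

In the plane, $u^tAu=\det A\cdot e^tHe$. Comparing (3.7) with (3.10) gives
$$e^tH(a)e=\lambda(a)\exp(2c_L),$$
where $\lambda(a)>0$ does not depend on the line. So the matrix field $W=H/\lambda$ has the property that, for every $e$, the function $e^tWe$ is almost everywhere constant on almost every line with direction $e$.

The field $W$ is locally bounded. This follows from (3.10), because $f_u$ is locally bounded below by (3.5) and (3.7). Also, $\Psi$ is convex and smooth along almost all lines in each direction, so Fubini's theorem shows that $H$ is locally integrable and is the distributional Hessian of $\Psi$.

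*Step 3: a differential equation.* The next calculation is a version of the Maschke–Pick–Berwald theorem of affine geometry [see Nomizu and Sasaki (1994)]. By Step 2, $\partial_e(e^tWe)=0$ in the sense of distributions for all $e$. Equivalently,
$$\partial_iW_{jk}+\partial_jW_{ki}+\partial_kW_{ij}=0\qquad(i,j,k\in\{1,2\}).\tag{3.11}$$
Thus $W_{11}$ depends only on $a_2$, $W_{22}$ depends only on $a_1$, and $\partial_2^2W_{11}=-2\partial_1\partial_2W_{12}=\partial_1^2W_{22}$ is constant. Integration on the convex set $\Omega$ gives
$$W_{11}=\alpha_1+2\beta_1a_2+\gamma a_2^2,\qquad W_{22}=\alpha_2+2\beta_2a_1+\gamma a_1^2,$$
$$W_{12}=\alpha_3-\beta_1a_1-\beta_2a_2-\gamma a_1a_2$$
for some constants. In $Q=\det W$ the terms of degree three and four cancel. So $Q$ is a polynomial of degree at most two, and it is positive almost everywhere in $\Omega$.

Where $Q>0$, let $(W^{ij})$ be the inverse of $W$. Multiplying (3.11) by $W^{ij}$ and summing over $i,j$ gives $\sum W^{ij}\partial_jW_{ik}=-\frac12\partial_k\log Q$. Since $\lambda W$ is a Hessian, $\partial_k(\lambda W_{ij})=\partial_j(\lambda W_{ik})$. The same summation now gives
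$$2\partial_k\lambda+\lambda\,\partial_k\log Q=\partial_k\lambda-\tfrac12\lambda\,\partial_k\log Q.$$
Hence $\lambda Q^{3/2}$ is locally constant on $\Omega\cap\{Q>0\}$, up to a null set.

Take a disc in this set. Along a regular line the second derivative of $\Psi$ equals both $\lambda\exp(2c_L)$ and $1/(M'\circ M^{-1})$. So for almost every line meeting the disc, in any given direction,
$$(M')^2=P(M)^3\tag{3.12}$$
on an interval, where the polynomial $P$ is a positive multiple of the restriction of $Q$ to $L$.

*Step 4: $P$ is constant.* The function $\Lambda_L$ is entire. Hence $M$ is meromorphic with at most simple poles, and (3.12) holds on $\mathbb C$. At a pole of $M$ the left side would have a pole of order $4$, and the right side one of order $0$, $3$ or $6$. So $M$ is entire.

If $M$ took a root of $P$ as a value with multiplicity $n$, then $2(n-1)$ would equal $3n$ or $6n$. So $M$ omits the roots of $P$, and by Picard's theorem there is at most one distinct root $s_0$. Suppose $P$ is a multiple of $(s-s_0)^j$ with $j\in\{1,2\}$. Then $(M-s_0)^{1-3j/2}$ is an entire function without zeros whose derivative is a nonzero constant, which is impossible. Thus $P$ is constant.

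*Step 5: conclusion.* It follows that $Q$ is a positive constant, and so $\lambda$ is constant on $\Omega$. Then $\partial_e^3\Psi=0$ for all $e$, and $\Psi$ is quadratic on $\Omega$. On each regular line $M$ is affine, so $\nu_L$ is a multiple of a nondegenerate normal law. The support of $\nu$ therefore contains lines in all directions. Hence $\Omega=\mathbb R^2$ and $c(v)=b+Av$ with $A$ positive definite.

Let $e,u$ be eigenvectors of $A$. For any $\zeta_0$ there is a multiple $v$ of $u$ with $\langle u,c(v)\rangle=\zeta_0$. By Step 1 the distribution function of $\zeta$ has a finite derivative at $\zeta_0$ under $\nu_v$, and hence under $\nu$. So the law of $\zeta$ is absolutely continuous. By (3.8), $M(w)=\langle e,b\rangle+(e^tAe)w$ on all regular lines. Thus $s$ is normal and independent of $\zeta$. Interchanging $e$ and $u$ completes the proof. □

**Corollary 3.3** *If $t(x)$ is Bayes, then one of the following holds.*

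(i) *For almost all $x$, $t(x)$ lies on a fixed line whose direction space contains the range of $\Sigma$.*

(ii) *$t(x)=\omega(b+Ax)$ for almost all $x$, with $A$ symmetric and nonnegative definite.*

**Proof.** If $\nu^0$ is concentrated on a line, then so are the equivalent measures $\nu^x$, and their centres lie on it. This gives (i). Otherwise $\nu^0$ is normal by (2.4) and Theorem 3.2. Dividing by the Laplace transform of $\xi$ shows that $\pi^0=\mathcal N(b,A)$ for some $b$ and $A$. Then $\pi^x=\mathcal N(b+Ax,A)$, and the only centre of the normal law $\nu^x$ is its mean. □

## 4 The unbeatable rules

### 4.1 Several focus parameters

A *ridge rule* is a rule that equals $\omega(b+Ad)$ almost everywhere, where $A$ is symmetric with eigenvalues in $[0,1)$. These are the posterior means of $\omega\delta$ under normal, possibly singular, prior distributions for $\delta$.

**Theorem 4.1** *Assume (A), $r\ge2$ and that $\omega$ is injective. Suppose that $\mathrm{rank}\,\Sigma\ge2$, or that there is no line containing $t(d)$ for almost all $d$. If $t$ is a ridge rule, it is unbeatable. Otherwise it is beaten.*

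**Proof.** Let $t$ be a ridge rule. Under the corresponding prior, $\omega\delta-\xi-t(d)$ is a posteriori normal with mean zero. The posterior mean of the payoff in (2.2) is then negative wherever $\Delta(d)\ne0$. So the prior mean of $G_\delta(t',t)$ is negative unless $t'=t$ almost everywhere.

Conversely, suppose that $t$ is not beaten. Theorem 3.1 and Corollary 3.3 give $t(d)=\omega(b+Ad)$ with $A$ symmetric and nonnegative definite. We show in the Appendix that
$$\text{for }k=r=\omega=1\text{ and any }\Sigma\ge0,\text{ the rule }b+ax\text{ is beaten if }a\ge1.\tag{4.1}$$
Suppose that $Av=av$ with $|v|=1$ and $a\ge1$, and choose $u$ with $\omega^tu=v$. A move $\Delta(d)=\Delta_1(\langle v,d\rangle)u/|u|^2$ has the same payoff as the move $\Delta_1$ in the scalar problem with observation $x=\langle v,D\rangle$, noise $\langle u,\xi\rangle$ and rule $\langle v,b\rangle+ax$. By (4.1), $t$ would be beaten. Hence $t$ is a ridge rule. □

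**Corollary 4.2** *Let $D\sim\mathcal N(\delta,I_k)$ with $k\ge2$. An estimator of $\delta$ whose values are not almost surely on one line is Pitman admissible for Euclidean distance if and only if it equals $b+AD$ almost surely, with $A$ symmetric and with eigenvalues in $[0,1)$.*

In particular, the positive part James–Stein estimator and coordinatewise hard and soft thresholding are beaten. So is the posterior mean under any non-normal prior distribution that is not concentrated on a line.

### 4.2 One focus parameter

For $r=1$ we scale $\mu$ so that $\omega d=x$, and we put $\sigma^2=\Sigma$ and $V=1+\sigma^2$. If $\sigma>0$, then $\nu^x$ has a positive density. Its median is the unique solution $t$ of
$$\int\psi(\theta-t)\,\pi^x(d\theta)=0,\qquad\psi(z)=\mathbb E\,\mathrm{sgn}(z+\xi)=2\Phi(z/\sigma)-1.\tag{4.2}$$
By the implicit function theorem, this median is a real analytic function of $x$.

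The next theorem is an analogue of the theorem of Brown (1971), with (4.3) in place of his recurrence condition.

**Theorem 4.3** *Assume (A), $r=1$ and $\sigma>0$. Let $t$ be a stable rule that depends only on $x$. If $t$ is Bayes for a prior with*
$$\liminf_{x\to\infty}m(x)=\liminf_{x\to-\infty}m(x)=0,\tag{4.3}$$
*then $t$ is unbeatable. Otherwise it is beaten.*

**Proof.** Let $t$ be Bayes for $\pi$, and suppose that $G_\delta(t',t)\ge0$ for all $\delta$. Take $\delta=(\theta,0)$, and let $\kappa(x,\theta)$ be the payoff averaged over $\xi$ and $y$. Its posterior mean is $-\ell(x)\le0$, with equality only if $t'(x,y)=t(x)$ for almost all $y$.

For $J=[-a,b]$, let $\mathcal B_J$ be the set of pairs $(x,\theta)$ with exactly one coordinate in $J$. Then
$$0\le\int_JG_{(\theta,0)}\,\pi(d\theta)\le-\int_Jm\ell\,dx+\iint_{\mathcal B_J}|\kappa(x,\theta)|\,\varphi(x-\theta)\,dx\,\pi(d\theta).\tag{4.4}$$
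Since $\Phi(-|z|)\le2\varphi(z)$, the last term is at most $2m(-a)+2m(b)$. Under (4.3) we get $\ell=0$ almost everywhere, so $t$ is unbeatable.

Conversely, suppose that $t$ is not beaten. Theorem 3.1, applied to the experiment in which only $x$ is observed, shows that $t$ is Bayes. We prove in the Appendix that
$$\text{for }\sigma>0,\text{ a stable Bayes rule with }\inf_{x\ge0}m(x)>0\text{ is beaten}.\tag{4.5}$$
This statement and its mirror image give (4.3). □

### 4.3 Stable rules and selection rules

**Theorem 4.4** *Assume (A).*

(a) *If $r\ge2$, every stable rule is beaten.*

(b) *If $r=1$ and $\sigma>0$, there are stable unbeatable rules, but every stable selection rule is beaten.*

(c) *If $r=1$, a selection rule $t$ with $G_\delta(t,\omega d)\ge0$ for all $\delta$ equals the full model rule $\omega d$ almost everywhere.*

**Proof.** For the existence statement in (b), take the Laplace prior [used for posterior medians by Johnstone and Silverman (2004) and for model averaging by Magnus et al. (2010)]. The posterior density of $z=\theta-x$ is proportional to $\varphi(z)e^{|x|-|x+z|}$, and the last factor lies between $e^{-|z|}$ and $e^{|z|}$. These laws are tight uniformly in $x$, so the solution of (4.2) is stable. It is unbeatable by Theorem 4.3.

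Now suppose that a stable rule $t$ in (a), or a stable selection rule $t$ in (b), is not beaten. By Theorem 3.1, $t(\cdot,y)$ is Bayes for almost all $y\in\mathcal H$. We claim that these sections are affine.

In (a), case (i) of Corollary 3.3 and stability would put the ranges of $\Sigma$ and $\omega$ on one line, contrary to (A). So case (ii) holds. In (b), the section agrees almost everywhere with an analytic function. It also agrees with one of finitely many affine functions on a set of positive measure. This proves the claim.

Stability now gives $t(x,y)=\omega x+b(y)$ for almost all $x$ and $y\in\mathcal H$. If $b\ne0$ on a subset of $\mathcal H$ of positive measure, replace $t$ by $\omega x$ for $y\in\mathcal H$. The payoff there is $\mathrm{sgn}\langle b(y),E+b(y)/2\rangle$. Its mean is positive because $E$ is centred normal and independent of $y$. If $b=0$ almost everywhere on $\mathcal H$, apply for $y\in\mathcal H$ the move supplied by (4.1), as in the proof of Theorem 4.1. In both cases $t$ is beaten, which is a contradiction.

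For (c), use (4.4) with the full model as the Bayes rule, $t$ as the competitor, $\pi$ equal to Lebesgue measure and $J=[-a,a]$. With $\Delta=t-x$,
$$\ell(x)=\mathbb E_y\big[2\Phi\big(|\Delta(x,y)|/(2\sqrt V)\big)-1\big],\qquad|\kappa(x,\theta)|\le\varrho(x):=P_y\big(\Delta(x,y)\ne0\big).$$
Hence
$$\int_{-a}^a\ell\,dx\le\int\varrho(x)\{\Phi(-|x-a|)+\Phi(-|x+a|)\}\,dx.$$
The right side is bounded, so $\ell$ is integrable. Since $\Delta$ is always one of finitely many linear forms, $P_y(0<|\Delta|<\varepsilon)\le C\varepsilon$ for $\varepsilon\le1$ and large $|x|$. There $\varrho\le C\varepsilon+C_\varepsilon\ell$. Letting $a\to\infty$ and then $\varepsilon\to0$ gives $\int\ell=0$. □

## 5 Application to quantile regression

Take the MED in Example 2.1 as the focus, and assume (2.1) and (A). The MED has a nonzero derivative in $\beta_2$, so $\sigma>0$.

Up to a term not depending on $S$, the limit of the FIC of Behl et al. (2012) is $(B_SD)^2$ plus a constant depending on $S$. This holds outside the bounded set on which their estimate of $\delta\delta^t$ is truncated. Since $B_{full}=0$, the selected model has bounded $|B_SD|$. Thus the FIC is a stable selection rule, and by Theorem 4.4 it is beaten and does not beat the full model. The same is true of criteria of AIC type, whose limit is a positive definite quadratic form in the estimates of the omitted parameters plus a fixed penalty.

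With identically distributed errors, the narrow estimator is asymptotically independent of $D$, so it is the rule $t=0$. This is the limit of any criterion that picks the narrow model with probability tending to one, such as the BIC. Every different rule loses to it at $\delta=0$. This agrees with the success of the BIC under the Michaelis–Menten model in Table 4 of Behl et al. (2012). However, the rule $t=0$ has unbounded bias.

The Laplace rule from the proof of Theorem 4.4 is both unbeatable and stable. It is odd and nondecreasing. For $x>0$ the posterior density of $\theta-x$ is at least as large at $-z$ as at $z>0$, so $0\le t(x)\le x$. With identically distributed errors it is therefore a weighted average of the Michaelis–Menten and Hill estimates of the MED.

If the AUC is added as a second focus, with a gradient linearly independent of that of the MED, Theorem 4.4(a) shows that no rule is both unbeatable and stable.

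These comparisons describe limits of actual win frequencies. Let $\hat\mu$ correspond to a rule $t$ up to $o_P(n^{-1/2})$, and put $\hat\mu'=\hat\mu+n^{-1/2}\Delta(D_n)$. Suppose that $\Sigma$ is positive definite, that $t$ and $\Delta$ are almost everywhere continuous, and that $\{\Delta=0\}$ has a null boundary. By (2.1) and the continuous mapping theorem, the difference of the two win probabilities tends to $G_\delta(t+\Delta,t)$. For the FIC, whose selection regions are semialgebraic, the competitors constructed in our proofs satisfy the conditions on $\Delta$.

## 6 Discussion

Under Pitman closeness there is a qualitative reason for focusing on a single parameter. Under (A), a stable rule can be unbeatable when $r=1$ and $\sigma>0$, but never when $r\ge2$. The results also limit what win counts can show. Shortening a move never lowers the payoff in (2.2), so a beaten rule is beaten by rules that are uniformly as close to it as one likes. Winning at every $\delta$ thus implies no appreciable gain in mean squared error.

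Three matters are not settled here. First, the competitor from Theorem 3.1 comes from a separation argument and depends on the limiting covariances. We have not shown that estimates of these may be substituted. Second, for rules that depend on $y$ we have only necessary conditions for being unbeatable. Third, for rules with values on a line we have a full classification only in the cases covered by Theorems 4.1 and 4.3.

## 7 Appendix: Proof of technical results

### 7.1 Proof of (3.1)

We remove the randomization, in the spirit of Dvoretzky et al. (1951). Assume $c_R\le1$. The mixture $p=\sum_R2^{-R}p^R$ satisfies
$$G_\delta(p)\ge w(\delta):=\sum_R2^{-R}c_Rw_R(\delta).$$
Tile $\mathbb R^k$ by unit cubes $I_1,I_2,\dots$, and put $M_n(\delta)=\sup_{d\in I_n}\varphi(d-\delta)$. By Jensen's inequality, $\varphi(d-\delta)$ is at most $e^{1/2}$ times the average of $\varphi(\cdot-\delta)$ over the unit ball around $d$. Hence $M_n(\delta)\le C_nw(\delta)$ for all $\delta$.

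Let $\kappa_i(d,\delta)$ be the payoff of $\Delta_i$, averaged over $\xi$. For fixed $i$ and $n$, the functions
$$d\mapsto\kappa_i(d,\delta)\,\varphi(d-\delta)/M_n(\delta),\qquad\delta\in\mathbb R^k,$$
form a relatively compact subset of $L^1(I_n)$. Indeed, $\kappa_i$ is a monotone function of $\langle\Delta_i,t(d)\rangle$ with values in $[-1,1]$. The remaining factor is a product of unimodal functions of single coordinates with values in $[0,1]$. So Helly's selection theorem and dominated convergence apply.

On $I_n$, approximate $p$ in $L^1$ by a random move that uses finitely many $\Delta_i$ and is constant on finitely many boxes. Cut each box into thin slabs and assign the $\Delta_i$ to them periodically in the prescribed proportions. The resulting nonrandom moves converge weak\* as the slabs shrink, and bounded weak\* convergence is uniform on compact subsets of $L^1$.

So there is a step function on $I_n$ whose contribution to $G_\delta$ differs from that of $p$ by at most $2^{-n-1}M_n(\delta)/C_n$ for all $\delta$. Together these step functions give a move with $G_\delta\ge w(\delta)/2>0$.

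### 7.2 Proof of (3.5)

In the plane, $|z|$ is a constant multiple of the average of $|\langle u,z\rangle|$ over unit vectors $u$. A centre is a median in every direction, so it minimizes $J_v(a)=\int|z-a|\,\nu_v(dz)$. In particular its norm is at most $2J_v(0)$. By taking limits, every $\nu_v$ has a centre.

Along a line $L$ and within the disc $|a|\le R$, the second distributional derivative of $a\mapsto|z-a|$ is at least $\mathrm{dist}(z,L)^2/(|z|+R)^3$. The $\nu_v$-integral of this bound is positive and continuous in $(v,L)$. So $J_v$ is strongly convex on the disc, uniformly for bounded $v$. For bounded $v,v'$ the function $J_v-J_{v'}$ is Lipschitz with constant $C|v-v'|$. Hence the minimizer is unique and locally Lipschitz in $v$.

Put $u=v-v'$, and suppose that $\langle u,c(v)\rangle<\langle u,c(v')\rangle$. The set $B=\{\langle u,z\rangle\le\langle u,c(v)\rangle\}$ has $\nu_v(B)\ge\frac12\ge\nu_{v'}(B)>0$. But tilting $\nu_{v'}$ by $u$ strictly lowers the mass of $B$. This contradiction proves monotonicity.

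### 7.3 Proof of (3.6)

Let $F$ be the distribution function of $Z=\langle u,z-a\rangle$ under $\nu_v$. Choose $w$ with $\alpha=\langle u,Aw\rangle\ne0$. Under $\nu_{v+\varepsilon w}$, the variable $Z$ has the median $s_\varepsilon=\langle u,c(v+\varepsilon w)-a\rangle=\alpha\varepsilon+o(\varepsilon)$. Uniformly in Borel sets $B$,
$$\nu_{v+\varepsilon w}(B)=\nu_v(B)+\varepsilon\,\mathrm{Cov}_{\nu_v}(\mathbb 1_B,\langle w,z\rangle)+O(\varepsilon^2).$$

Letting $\varepsilon\to0$ from both sides gives $F(0-)=F(0)=\frac12$. So no line through $a$ has positive mass. Therefore $h$ is continuously differentiable away from $0$, with
$$\nabla h(u)=\int(z-a)\,\mathrm{sgn}\langle u,z-a\rangle\,\nu_v(dz).$$
For $B=\{Z<s_\varepsilon\}$ and $B=\{Z\le s_\varepsilon\}$, the covariance tends to $-\frac12\langle w,\nabla h(u)\rangle$. Thus
$$F(s_\varepsilon-)\le\tfrac12+\tfrac\varepsilon2\langle w,\nabla h(u)\rangle+o(\varepsilon),\qquad F(s_\varepsilon)\ge\tfrac12+\tfrac\varepsilon2\langle w,\nabla h(u)\rangle+o(\varepsilon).$$
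Since $F$ is monotone, it is differentiable at $0$, and $2F'(0)\langle u,Aw\rangle=\langle w,\nabla h(u)\rangle$. This holds for a dense set of $w$, which proves (3.6). The argument is equally valid in dimension one.

### 7.4 Proof of (3.8) and (3.9)

By Lebesgue's differentiation theorem, for almost all $\zeta_0$ we have $\nu(L)=0$ and
$$\frac1{|J|}\int_{\zeta\in J}\chi(s)\,d\nu\longrightarrow\int\chi\,d\nu_L$$
as intervals $J\ni\zeta_0$ shrink to $\zeta_0$. This holds, with finite limits, simultaneously for $\chi$ in a countable dense subset of $C_0(\mathbb R)$ and for $\chi(s)=e^{j|s|}$, $j=0,1,\dots$.

Let $\nu^\varepsilon$ be the image of $\nu/\varepsilon$ under $(s,\zeta)\mapsto(s,\zeta')=(s,(\zeta-\zeta_0)/\varepsilon)$. As $\varepsilon\downarrow0$, it converges vaguely to the product of $\nu_L$ and Lebesgue measure. In particular $\nu_L$ is carried by the support of $\nu$. Moreover,
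$$\int_{|\zeta'|\le R}e^{j|s|}\,d\nu^\varepsilon\le C_jR\qquad\text{for all }R,\varepsilon>0.$$
Summing over unit intervals in $s$ shows that, for every $C$, the integral of $e^{C|s|}$ over $\{|s|>n,\ |\zeta'|\le C(1+|s|)\}$ tends to zero as $n\to\infty$, uniformly in $\varepsilon$.

We may therefore pass to the limit in the integrals of $e^{\langle v,z\rangle}$ over the strip $\{0<\zeta'\le1\}$ and over the wedges $\{0<\zeta'<s-s_a\}$ and $\{s-s_a<\zeta'<0\}$. Their boundaries are null for the limit measure.

The strip gives (3.9). For all but countably many $\varepsilon$, the line through $a$ with slope $\varepsilon$ has no mass. Then this line and $L$ both bisect $\nu_v$, so the two wedges between them have equal $\nu_v$-mass. In the limit this is (3.8).

### 7.5 Proof of (4.1)

Write $X$ for the observation, $Z=X-\delta$ and $E=Z+\xi$. With $\psi(z)=\mathbb E\,\mathrm{sgn}(z+\xi)$,
$$\mathbb E[\mathrm{sgn}X\,\mathrm{sgn}E]=2\,\mathbb E[\psi(Z)\mathbb 1\{Z>|\delta|\}]\ge2\psi(1)\Phi(-|\delta|-1).\tag{7.1}$$

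If $a>1$, a translation makes $b=0$. The competitor $x$ then has payoff $\mathrm{sgn}\{X(E+(a-1)X/2)\}\ge\mathrm{sgn}X\,\mathrm{sgn}E$. If $a=1$ and $b\ne0$, the competitor $x$ has payoff $\mathrm{sgn}\{b(E+b/2)\}$. Both payoffs have positive mean.

For $a=1$ and $b=0$ we follow the idea of Efron (1975). Take $\Delta(x)=-\varepsilon e^{-x^4}\mathrm{sgn}\,x$ with $0<\varepsilon\le1$. The payoff is at least
$$\mathrm{sgn}X\,\mathrm{sgn}E-2\cdot\mathbb 1\{|E|\le|\Delta(X)|/2\}.$$
The variable $\vartheta=X-E/V$ is independent of $E$ and has law $\mathcal N(\delta,\sigma^2/V)$. On the event in the indicator, $|X-\vartheta|\le1$. So its probability is at most $\varepsilon\,\mathbb E\exp\{-(|\vartheta|-1)_+^4\}$. Since $\sigma^2/V<1$, this is at most $C\varepsilon\Phi(-|\delta|-1)$ for all $\delta$. By (7.1), a small $\varepsilon$ suffices.

### 7.6 Proof of (4.5)

We take the version of $t$ that solves (4.2) for all $x$. We construct a weight under which $t$ is median unbiased, show that it is bounded on half-lines, and use it as the probability of a small move.

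*Regularity.* By (2.3) and stability, $m(x+h)/m(x)\ge\frac12\exp(-C|h|-Vh^2/2)$. Interchanging the two points gives a corresponding upper bound. Thus $m$ grows at most exponentially, and $\int e^{\pm(\theta-x)}\pi^x(d\theta)=e^{1/2}m(x\pm1)/m(x)$ is bounded. Differentiating (4.2) now gives
$$0\le \frac{dt}{dx}=\frac{\int(\theta-x)\psi(\theta-t)\,d\pi^x}{\int\psi'(\theta-t)\,d\pi^x}\le C.$$

Put $T(x)=(t(x)+\sigma^2x)/V$. Then $|T(x)-x|\le C$ and $\sigma^2/V\le T'\le C$. With $\vartheta$ as in Section 7.5, the error of $t$ equals $V(T(X)-\vartheta)$. Given $\vartheta$, the variable $X$ has the $\mathcal N(\vartheta,1/V)$ density $N(x,\vartheta)$. For $\tilde\pi=\pi*\mathcal N(0,\sigma^2/V)$, the Bayes property becomes
$$\int N(x,\vartheta)\,\tilde\pi(d\vartheta)=m(x),\qquad\int\mathrm{sgn}(T(x)-\vartheta)N(x,\vartheta)\,\tilde\pi(d\vartheta)=0.\tag{7.2}$$

*The weight.* We claim that there is a nonzero measure $\mathcal S$ with $U(\vartheta)=\int N(x,\vartheta)\mathcal S(dx)<\infty$ such that, for every $\vartheta$, the law $\mathcal S_\vartheta(dx)=N(x,\vartheta)\mathcal S(dx)/U(\vartheta)$ has median $T^{-1}(\vartheta)$. This is related to the fact that monotone procedures are Bayes [see Karlin and Rubin (1956)].

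Take a grid $x_1<\dots<x_n$ and a probability vector $w$ on it in the role of $\mathcal S$. For $1\le i<n$ put $P_i=\mathcal S_{T(x_i)}\{x_1,\dots,x_i\}$, and put $P_0=P_n=\frac12$. The numbers $q_i=P_{i-1}-P_i$ are continuous in $w$ and sum to zero. By the monotone likelihood ratio, $w_i=0$ implies $q_i\ge0$.

By Brouwer's theorem, the map $w\mapsto(w+q^+)/(1+\sum q_i^+)$ has a fixed point. If $\sum q_i^+$ were positive there, we would have $q_i>0$ whenever $w_i>0$ and $q_i\ge0$ otherwise, contrary to $\sum q_i=0$. So all $P_i$ equal $\frac12$.

Let the grids fill $\mathbb R$. For each $\vartheta$, the laws $\mathcal S_\vartheta$ have medians tending to $T^{-1}(\vartheta)$. By (2.3), $U(\vartheta)/U(0)$ stays bounded. So a subsequence of the laws $\mathcal S_0$ converges together with its Laplace transforms, which proves the claim.

As for $m$, the ratio $U(\vartheta+h)/U(\vartheta)$ is bounded above and below for bounded $h$, uniformly in $\vartheta$. The mean absolute deviation $h_\vartheta$ of $\mathcal S_\vartheta$ about its median is therefore bounded. By (3.6) in dimension one, $\mathcal S$ has at every $x$ the finite derivative
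$$s(x)=\frac{V\,T'(x)\,h_\vartheta\,U(\vartheta)}{2N(x,\vartheta)},\qquad\vartheta=T(x).$$
So $\mathcal S$ has a density $s\le CU$. Then $\mathcal S_\vartheta$ has a uniformly bounded density near its median, so that $h_\vartheta\ge c>0$. Thus $cU\le s\le CU$.

*Boundedness of the weight.* Define
$$F_a(\vartheta)=\int_a^\infty s(x)\,\mathrm{sgn}(T(x)-\vartheta)N(x,\vartheta)\,dx.$$
By the median property,
$$F_a(\vartheta)=\int_a^\infty sN\,dx\ \text{ if }\vartheta\le T(a),\qquad F_a(\vartheta)=\int_{-\infty}^asN\,dx\ \text{ if }\vartheta>T(a).\tag{7.3}$$
The integral $\int F_a\,d\tilde\pi$ is finite, because $s$ and $\tilde\pi$ grow at most exponentially. By (7.2) and Fubini's theorem it does not depend on $a$.

The posterior law of $\vartheta-x$ is tight uniformly in $x$. Hence $\tilde\pi[a-C,a+C]\ge c\,m(a)$ for a suitable $C$. On this interval $F_a\ge c\,U(a)$ by (7.3). So $U(a)m(a)$ is bounded in $a$. Since $\inf_{x\ge0}m(x)>0$, the weight $s$ is bounded on every half-line $[a,\infty)$.

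*The competitor.* By (7.3), $F_R(\vartheta)+F_{-R}(\vartheta)\ge c_R\int_{-R}^RN(x,\vartheta)\,dx$ for all $\vartheta$, with $0<c_R\le1$. Choose summable numbers $\alpha_R>0$ so small that
$$p(x)=s(x)\sum_{R\ge1}\alpha_R\big(\mathbb 1\{x>R\}+\mathbb 1\{x>-R\}\big)\le1.$$
Averaging over $\vartheta$ gives, for all $\theta$,
$$\mathbb E_\theta\big[p(X)\psi(t(X)-\theta)\big]\ge\mathbb E_\theta\,\gamma(X),\qquad\gamma(x)=\sum_R\alpha_Rc_R\mathbb 1\{|x|\le R\}>0.$$

Now lower $t(x)$ by $\varepsilon(x)$ with probability $p(x)$. The expected payoff is $\mathbb E_\theta[p(X)\psi(t(X)-\theta-\varepsilon(X)/2)]$. Since $\sigma>0$, the function $\psi$ is Lipschitz. If $\varepsilon$ is a positive rational step function below a small multiple of $\gamma$, the expected payoff is at least $\frac12\sum_R\alpha_Rc_Rw_R(\theta)$. By (3.1), $t$ is beaten.
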